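# Langevin-within-split Gibbs sampling with contractive denoisers: sharp error exponents and the benefit of an asymmetric Jacobian

Claude

*Autonomous unpublished manuscript*

**Abstract.** Langevin-within-split Gibbs sampling (LwSGS) turns regularization by denoising (RED) into a Monte Carlo method. This paper determines how accurate its stationary output can be over all continuously differentiable contractive denoisers and all parameters satisfying the usual step-size condition. The images have $n$ pixels, values in $[0,1]$ and total variation at most $\sqrt n$, and the noise has unit variance. For denoising, the best worst-case squared error per pixel of the averaged samples is $n^{-5/11}$, up to a logarithmic factor. This is polynomially worse than total variation minimization. It is polynomially better than every posterior mean under a log-concave prior, whose error is at least of order $n^{-3/7}$. The rate is attained by an explicit denoiser with a nonsymmetric Jacobian. Individual samples do not share this gain. Their error is at least of order $n^{-2/5}$ for every forward operator of norm at most one, and this exponent is sharp for denoising.

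## I. Introduction

Consider the recovery of an image $x^\star\in\mathbb R^n$ from measurements

$$y=Ax^\star+\xi,\qquad \xi\sim\mathcal N(0,I). \tag{1}$$

RED regularizes this problem with the residual $x-\mathsf D(x)$ of a denoiser $\mathsf D$ [2]. If $\mathsf D$ is locally homogeneous and passive and has a symmetric Jacobian, this residual is the gradient of a convex potential $g_{\rm red}$ [2], [3]. Faye, Fall and Dobigeon [1] use $\exp(-\beta g_{\rm red})$ as a prior. They sample the resulting posterior with LwSGS, a split Gibbs sampler [4] in which one conditional draw is replaced by a Langevin step. Their image estimate is the average of the samples.

The analysis in [1] bounds the convergence rate of the chain and its discretization bias. Its assumptions are met when the denoiser satisfies the RED conditions and is contractive. Related guarantees are available for other denoiser-driven or split samplers [5]–[7]. These results compare a chain with its target, and leave open how close the output can be to the true image. In the experiments of [1], RED optimization usually has a slightly higher signal-to-noise ratio than LwSGS with the same network. It is natural to ask whether a better denoiser or better tuning can close this gap.

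Lower bounds on Bayesian reconstruction are known for specific families of priors, notably Laplace priors [8], [9] and Gaussian priors [10]. The loss of edges by the total variation posterior mean is studied in [11]. These arguments need a prior. The network used in [1] has only an approximately symmetric Jacobian, and without symmetry the residual is not the gradient of any potential [3]. Even with symmetry, the stationary law of LwSGS differs from its target.

This paper therefore studies the chain directly. Section II specifies the sampler and the image class. Section III gives lower bounds for all smooth contractive denoisers, together with matching exponents for denoising. Section IV constructs a denoiser that attains the exponent $5/11$ for the averaged output, which no log-concave posterior mean can do. The proofs are in the appendices.

**Notations and conventions.** The Euclidean norm is $|\cdot|$. For a random vector, $\|U\|_l=(\mathbb E|U|^l)^{1/l}$ and $\|U\|=\|U\|_2$. Matrix norms are written $\|\cdot\|_{\rm op}$ and $\|\cdot\|_F$, and $W_2$ is the Wasserstein distance. A map $B$ is monotone if $\langle B(z)-B(z'),z-z'\rangle\ge0$ for all $z,z'$. The letters $c,C$ denote positive absolute constants. Throughout, $n$ is a sufficiently large power of $4$.

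## II. Problem formulation

### A. The sampler

Let $Q=A^\top A+\rho^{-2}I$ and $\mu(z)=Q^{-1}(A^\top y+\rho^{-2}z)$. In the form analyzed in [1, App. B], LwSGS iterates

$$
\begin{aligned}
z^{(t+1)}&=z^{(t)}-\gamma\beta\big(z^{(t)}-\mathsf D(z^{(t)})\big)-\frac{\gamma}{\rho^2}\big(z^{(t)}-x^{(t)}\big)+\sqrt{2\gamma}\,\varepsilon^{(t)},\\
x^{(t+1)}&=\mu(z^{(t+1)})+Q^{-1/2}\zeta^{(t+1)},
\end{aligned}\tag{2}
$$

where all $\varepsilon^{(t)}$ and $\zeta^{(t)}$ are independent standard Gaussian vectors.

**Assumption 1 (Admissible sampler).** *The denoiser $\mathsf D$ is continuously differentiable, with Lipschitz constant smaller than $1$. The parameters $\beta,\rho,\gamma>0$ satisfy $\gamma(\beta+\rho^{-2})\le1$.*

Neither symmetry nor homogeneity is required. The denoiser and the parameters may depend on $n$ and $A$, but not on $y$. The step size $0.99/(2\beta+\rho^{-2})$ used in [1] is admissible.

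Set $\Lambda=(I+\rho^2A^\top A)^{-1}$ and $H=\Lambda A^\top A$. Eliminating $x^{(t)}$ from (2) gives

$$
z^{(t+1)}=\mathsf T(z^{(t)})+\gamma\Lambda A^\top y+\gamma\rho^{-2}Q^{-1/2}\zeta^{(t)}+\sqrt{2\gamma}\,\varepsilon^{(t)}, \tag{3}
$$

with $\mathsf T(z)=((1-\gamma\beta)I-\gamma H)z+\gamma\beta\,\mathsf D(z)$. Since $0\preceq H\preceq\rho^{-2}I$, the map $\mathsf T$ is a contraction. The chain thus has a unique stationary law. Given $y$, let $X$ be a stationary draw of $x^{(t)}$ and let $\bar x(y)=\mathbb E[X\mid y]$. This is the limit of the sample averages.

For denoising, $A=I$, put $\tau=(1+\rho^2)^{-1}$ and $h=\gamma\tau<1$. Then $\mathsf T$ is $(1-h)$-Lipschitz and

$$
\begin{aligned}
z^{(t+1)}&=\mathsf T(z^{(t)})+hy+\sqrt{2h\vartheta}\,w^{(t)},\qquad \vartheta=1+\rho^2+\frac{\gamma}{2\rho^2},\\
x^{(t)}&=\tau z^{(t)}+(1-\tau)y+\sqrt{1-\tau}\,\zeta^{(t)},
\end{aligned}\tag{4}
$$

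where the $w^{(t)}$ are independent standard Gaussian vectors.

### B. Image class and figures of merit

On the $\sqrt n\times\sqrt n$ grid, let $\mathrm{TV}(x)$ be the sum of $|x_i-x_j|$ over horizontally or vertically adjacent pixels. Define

$$\mathcal X_n=\{x\in[0,1]^n:\ \mathrm{TV}(x)\le\sqrt n\}.$$

This class contains the binary images whose total edge length is at most the side of the grid. For $A=I$, total variation minimization has a per-pixel squared error of order $n^{-1/2}$ on it, up to logarithms [12], [13]. The sampler is assessed through

$$
\mathcal R_{\rm avg}=\sup_{x^\star\in\mathcal X_n}\frac1n\,\mathbb E|\bar x(y)-x^\star|^2,\qquad
\mathcal R_{\rm smp}=\sup_{x^\star\in\mathcal X_n}\frac1n\,\mathbb E|X-x^\star|^2 .
$$

## III. Theoretical analysis

### A. Accuracy of the averaged output

The first result limits every admissible sampler.

**Proposition 1.** *Let $A=I$. Under Assumption 1, $\mathcal R_{\rm avg}\ge c\,n^{-5/11}$.*

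*Proof.* See Appendix A. ∎

The constant does not depend on the Lipschitz constant of $\mathsf D$ or on $(\beta,\rho,\gamma)$. By Jensen's inequality, the bound also holds for any finite average of stationary iterates.

The proof shows that $\bar x$ cannot behave like a thresholding rule. If it preserves a feature of Euclidean norm $a\ge1$, then its slope in that direction, when the feature is absent, is at least of order $a^{-4}$. Noise therefore leaks into flat regions. The next result shows that this is the only obstruction, as far as exponents are concerned.

**Proposition 2.** *Let $A=I$. There is an admissible sampler such that*

$$\mathcal R_{\rm avg}\le C\,n^{-5/11}(\log n)^{14/11}.$$

*Proof.* See Section IV and Appendix B. ∎

### B. Comparison with log-concave posterior means

The following benchmark is a short consequence of the third-moment inequality of Bubeck and Eldan [14]. It is included only for comparison.

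**Proposition 3.** *Let $A=I$, let $\phi:\mathbb R^n\to\mathbb R$ be convex, and let $m(y)$ be the mean of the density proportional to $\exp(-\phi(x)-|x-y|^2/2)$. Then*

$$\sup_{x^\star\in\mathcal X_n}n^{-1}\,\mathbb E|m(y)-x^\star|^2\ge c\,n^{-3/7}.$$

*Proof.* See Appendix C. ∎

This covers the RED posterior of [1] under the RED conditions. It also covers the $x$-marginal of its augmented version for every $\rho$, because Gaussian smoothing preserves log-concavity.

Since $3/7<5/11<1/2$, the sampler of Proposition 2 has a polynomially smaller worst-case error than all these posterior means. Jacobian symmetry, which gives RED its Bayesian interpretation, thus has a cost. For a posterior mean, the slope in a given direction equals the posterior variance in that direction. A non-gradient drift can make the slope much smaller than the variance.

### C. Accuracy of individual samples

Uncertainty quantification uses the samples themselves. For them, asymmetry does not improve the exponent, and the lower bound extends to general inverse problems.

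**Proposition 4.** *Let $\|A\|_{\rm op}\le1$. Under Assumption 1, $\mathcal R_{\rm smp}\ge c\,n^{-2/5}$. For $A=I$, there is an admissible sampler with a symmetric Jacobian such that $\mathcal R_{\rm smp}\le C\,n^{-2/5}\log n$.*

*Proof.* See Appendix D. ∎

The lower bound applies to (2) with any inpainting mask, normalized convolution or subsampled normalized convolution.

### D. Related techniques

The lower bounds combine synchronous coupling with a Gaussian change of measure, as in coupling proofs of Harnack inequalities [15]. The construction below uses integral feedback, familiar from primal–dual dynamics [16]. Non-gradient drifts are also used to accelerate Langevin diffusions while preserving their invariant law [17]. Here their purpose is to change that law.

## IV. A denoiser attaining the exponent 5/11

### A. From monotone drifts to denoisers

Let $B$ be continuously differentiable, monotone and $L$-Lipschitz, with $L\ge1$. Let $\nu_y$ be the stationary law of

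$$\mathrm dU=(y-U-B(U))\,\mathrm dt+\sqrt2\,\mathrm dW. \tag{5}$$

For $0<\epsilon\le1/2$, define

$$
\beta=\frac{(L+\epsilon)^2}{\epsilon},\qquad
\mathsf D=\mathrm{Id}-\frac{B+\epsilon\,\mathrm{Id}}{\beta},\qquad
\rho^2=\epsilon,\qquad
\gamma=\min\Big\{\epsilon^2,\frac1{2\beta+\rho^{-2}}\Big\}. \tag{6}
$$

This sampler is admissible, and its stationary output approaches $\nu_y$ as $\epsilon\to0$ (Lemma 3). It remains to choose $B$.

### B. The drift

Let $R$ be a power of $2$ within a factor $2$ of $n^{1/22}(\log n)^{3/11}$, and let $N=n/R^2$. Work in the orthonormal Haar basis. The $N$ basis vectors spanning the images that are constant on dyadic $R\times R$ squares are called *coarse*. The others are called *fine*. With a large absolute constant $C_0$, put

$$d=R^2-2,\qquad \lambda=\frac{\sqrt d}{8},\qquad \omega=\frac{\lambda^2}{C_0\log n},\qquad M=\begin{pmatrix}\omega&\omega\\-\omega&1\end{pmatrix}.$$

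Let $r_0>0$ solve $(d-1)/r_0=r_0+\lambda$. Then $r_0\ge\sqrt d/2$.

The first ingredient is a bounded monotone version of $M$. Let $\mathcal K=[-\lambda,\lambda]^2$. The symmetric part of $M^{-1}$ is positive definite. By Stampacchia's theorem [18], each $p\in\mathbb R^2$ therefore determines a unique $f\in\mathcal K$ such that

$$\langle M^{-1}f-p,\ f'-f\rangle\ge0\quad\text{for all }f'\in\mathcal K .$$

Adding two such inequalities shows that $p\mapsto f$ is monotone and Lipschitz. Moreover, $f=Mp$ whenever $Mp\in\mathcal K$. Convolve this map with a smooth even probability density of sufficiently small support. The result is a smooth, Lipschitz, monotone map

$$b=(b_1,b_2):\mathbb R^2\to\mathcal K,\qquad b(p)=Mp\ \text{ if }|Mp|\le\lambda/2. \tag{7}$$

The second ingredient is a smoothed norm on $\mathbb R^d$. Let $F(v)=|v|$ for $|v|\ge1$, and $F(v)=(3+6|v|^2-|v|^4)/8$ otherwise. This function is convex and $C^2$, with $|\nabla F|\le1$ and bounded Hessian.

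Assign to each coarse coordinate $z$ its own vector $v$ of $d$ fine coordinates. With $p=(z,F(v)-r_0)$, define on this block

$$
B_0(z,v)=\big(b_1(p),\ (\lambda+b_2(p))\nabla F(v)\big),\qquad B(z,v)=B_0(z,v)+(0,\Omega Jv). \tag{8}
$$

Here $J$ is an orthogonal skew-symmetric matrix, which exists because $d$ is even. The rotation speed is $\Omega=n(1+L_0)$, where $L_0$ is the Lipschitz constant of $B_0$. On the $N$ unassigned fine coordinates, $B$ is multiplication by $\Omega$.

The map $B$ is $C^1$ and Lipschitz. It is also monotone. Indeed, $F$ is convex and $\lambda+b_2\ge0$, so

$$\langle B_0(z,v)-B_0(z',v'),(z,v)-(z',v')\rangle\ge\langle b(p)-b(p'),p-p'\rangle\ge0,$$

and the skew-symmetric term contributes zero.

### C. Interpretation

The radius $|v|$ integrates $z$ and feeds the result back. A small constant perturbation of the data is then absorbed by a change of radius, and $\mathbb Ez$ hardly moves. This change of radius is invisible in the averaged output, because the fast rotation keeps $\mathbb Ev$ close to zero. Finally, the force on $z$ never exceeds $\lambda$, so large coarse coefficients are preserved.

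## V. Conclusion

For denoising on $\mathcal X_n$ at unit noise level, the best error exponents of stationary LwSGS with a smooth contractive denoiser are $5/11$ for the average and $2/5$ for a sample. Neither reaches the exponent $1/2$ of variational reconstruction. The first exceeds what any log-concave posterior mean can achieve.

Some questions remain open. The bound for the average is proved only for $A=I$, and logarithmic gaps remain. Proposition 3 concerns exact posteriors, so it does not exclude that a large step size helps a symmetric denoiser. The denoiser of Section IV is an existence result: it is not homogeneous, and it uses a very small step size.

## Appendix A. Proof of Proposition 1

For a map $m$, a unit vector $\psi$ and $a\ge1$, define the secant slope

$$q_m=q_m(y,\psi,a)=a^{-1}\langle\psi,m(y+a\psi)-m(y)\rangle .$$

**Lemma 1.** *Let $A=I$. Under Assumption 1, $\bar x$ is $C^1$ and $1$-Lipschitz. For all $y$, all unit $\psi$ and all $a\ge1$,*

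$$\langle\psi,\nabla\bar x(y)\psi\rangle\ge\frac{q_{\bar x}^4}{44\,a^4}.$$

*Proof.* Let $(Z_t(y))_{t\in\mathbb Z}$ be the stationary solution of the $z$-recursion in (4), with the same noise for all $y$. Put $m(y)=\mathbb EZ_0(y)$.

This solution is the limit of iterates started in the remote past. Their derivatives in $y$ converge locally uniformly, because $\nabla\mathsf T$ is continuous and $\|\nabla\mathsf T\|_{\rm op}\le1-h$. Hence $V_t=\nabla Z_t(y)\psi$ exists, is stationary, and satisfies

$$V_{t+1}=\nabla\mathsf T(Z_t)V_t+h\psi,\qquad |V_t|\le1,\qquad \nabla m(y)\psi=\mathbb EV_0 .$$

In particular, $m$ is $C^1$ and $1$-Lipschitz. Square the inequality $|V_1-h\psi|\le(1-h)|V_0|$ and use stationarity. This gives $(2-h)\|V_0\|^2+h\le2\langle\psi,\mathbb EV_0\rangle$. Since $\|V_0\|\le1$, it follows that

$$\langle\psi,\nabla m(y)\psi\rangle\ge\max\{\|V_0\|^2,\ h/2\}. \tag{9}$$

Thus $0\le q_m\le1$. If $ha^2>1$, then (9) already gives the claimed inequality for $m$.

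Suppose now that $ha^2\le1$. Set $K=\lceil1/(ha^2)\rceil$ and $\kappa=1-(1-h)^K$. Then $1\le Kha^2\le2$ and $\kappa\ge1-\mathrm e^{-1/a^2}\ge1/(2a^2)$.

Let $Y(s)$ be the state at time $K$ of the chain that starts from $Z_0(y)$ and uses the data $y+s\psi$, with the same noise. Then $Y(0)=Z_K(y)$, and $G(s)=Y'(s)$ satisfies $|G(s)|\le\kappa$. The chain rule gives $V_K=G(0)+\Pi V_0$, where $\Pi$ is a product of matrices $\nabla\mathsf T$. Therefore

$$\|G(0)\|\le2\|V_0\|. \tag{10}$$

Next let $\delta_t=Z_t(y+a\psi)-Z_t(y)$. By contraction, $|Z_K(y+a\psi)-Y(a)|\le(1-\kappa)|\delta_0|$. The triangle inequality and stationarity give

$$\|Y(a)-Y(0)\|\ge\|\delta_K\|-(1-\kappa)\|\delta_0\|=\kappa\|\delta_0\|\ge\kappa a\,q_m. \tag{11}$$

Adding $s\psi$ to the data is equivalent to shifting each of the $K$ noise vectors by $s\sqrt{h/(2\vartheta)}\,\psi$. For $0\le s\le a$, the likelihood ratio of this shift has second moment $\exp(Khs^2/(2\vartheta))\le\mathrm e$. By the Cauchy–Schwarz inequality,

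$$\mathbb E|G(s)|^2\le\sqrt{\mathrm e}\,\big(\mathbb E|G(0)|^4\big)^{1/2}\le\sqrt{\mathrm e}\,\kappa\|G(0)\| .$$

Integrating over $s$ gives $\|Y(a)-Y(0)\|^2\le a^2\sqrt{\mathrm e}\,\kappa\|G(0)\|$. With (11), this yields $\|G(0)\|\ge\kappa q_m^2/\sqrt{\mathrm e}$. By (9) and (10),

$$\langle\psi,\nabla m(y)\psi\rangle\ge\frac{\kappa^2q_m^4}{4\mathrm e}\ge\frac{q_m^4}{44\,a^4}.$$

Finally, $\bar x=\tau m+(1-\tau)\mathrm{Id}$. The identity map satisfies the same inequality, and $q\mapsto q^4$ is convex. The inequality therefore passes to $\bar x$. ∎

The following test images are used here and in Appendix D. For a power of two $R$, split the grid into $N=n/R^2$ squares of side $R$. Let $\psi_i$ be the indicator of square $i$ divided by $R$, so that the $\psi_i$ are orthonormal. Put $k=\sqrt n/(4R)$. The image $x_S=R\sum_{i\in S}\psi_i$ belongs to $\mathcal X_n$ whenever $|S|\le k$.

**Lemma 2.** *Let $j\in\{2,4\}$. Let $m$ be $C^1$ and Lipschitz, with $\langle\psi,\nabla m(y)\psi\rangle\ge q_m^4/(44a^j)$ for all $y$, all unit $\psi$ and all $a\ge1$. Then*

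$$\mathcal E:=\sup_{x^\star\in\mathcal X_n}\mathbb E|m(x^\star+\xi)-x^\star|^2\ge c\,n^{(j+2)/(2j+3)}.$$

*Proof.* Choose $R$ within a factor $2$ of $n^{1/(4j+6)}$. Then $N\ge2k$. Draw a uniform set $S$ of $k-1$ squares, and then a uniform $i\notin S$. Set $y=x_S+\xi$.

Given $S$, the index $i$ is uniform outside $S$. Given $S\cup\{i\}$, it is uniform inside that set. Hence

$$\mathbb E\langle\psi_i,m(y)\rangle^2\le\frac{2\mathcal E}{N}\le\frac{\mathcal E}{k},\qquad
\mathbb E\big(\langle\psi_i,m(y+R\psi_i)\rangle-R\big)^2\le\frac{\mathcal E}{k}.$$

If $\mathcal E\le kR^2/16$, these bounds give $\mathbb E\,q_m(y,\psi_i,R)\ge1/2$. Jensen's inequality and Gaussian integration by parts then yield

$$\frac{1}{704R^j}\le\mathbb E\langle\psi_i,\nabla m(y)\psi_i\rangle=\mathbb E\big[\langle\psi_i,\xi\rangle\langle\psi_i,m(y)\rangle\big]\le\sqrt{2\mathcal E/N}.$$

In all cases, $\mathcal E\ge c\min\{R\sqrt n,\ nR^{-2j-2}\}$. The choice of $R$ concludes the proof. ∎

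Proposition 1 follows from Lemmas 1 and 2 with $j=4$, after division by $n$.

## Appendix B. Proof of Proposition 2

Write $U(y)$ for the stationary solution of (5) at time $0$, with the same Brownian motion for all $y$. Let $m_B(y)$ be its mean given $y$. Stationarity gives

$$y-m_B(y)=\mathbb E\,B(U(y)). \tag{12}$$

**Lemma 3.** *The sampler (6) is admissible. For fixed $n$ and $B$, as $\epsilon\to0$,*

$$\sup_y\ \frac{W_2(\mathrm{law}(X\mid y),\nu_y)}{1+|y|}\longrightarrow0 .$$

*Proof.* The squared Lipschitz constant of $\mathsf D$ is at most $1-2\epsilon/\beta+(L+\epsilon)^2/\beta^2=1-\epsilon/\beta$. Assumption 1 therefore holds. Also $h\le\epsilon^2$, $1-\tau\le\epsilon$ and $\vartheta-1\le2\epsilon$.

In this proof only, $C$ may depend on $n$ and $B$. The stationary diffusion satisfies $\|U_0\|\le C(1+|y|)$ and $\|U_s-U_0\|\le C\sqrt s\,(1+|y|)$ for $s\le1$. Here $\mathsf T(z)=z-hz-\gamma(B(z)+\epsilon z)$, so

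$$U_{(t+1)h}=\mathsf T(U_{th})+hy+\sqrt2\,(W_{(t+1)h}-W_{th})+hr_t,\qquad \|r_t\|\le\bar r:=C\epsilon(1+|y|).$$

Start (4) from $U_0$ and drive it with the same Gaussian increments. Then $\Delta_t=\|z^{(t)}-U_{th}\|$ satisfies

$$\Delta_{t+1}\le\big[(1-h)^2\Delta_t^2+2nh(\sqrt\vartheta-1)^2\big]^{1/2}+h\bar r .$$

For $h\le1/2$, one has $(1-h)^2+h\le(1-h/4)^2$. Induction gives $\Delta_t\le\max\{\sqrt{2n}(\sqrt\vartheta-1),\,4\bar r\}$. Let $t\to\infty$ and use the expression of $x^{(t)}$ in (4). ∎

**Lemma 4.** *Let $B$ be monotone and Lipschitz. Suppose that all its coarse Haar components at scale $R$ are bounded in absolute value by $\lambda$. Then, for $x^\star\in\mathcal X_n$,*

$$\mathbb E|m_B(x^\star+\xi)-x^\star|^2\le C(R+\lambda\log n)\sqrt n+3\,\mathbb E|m_B(\xi)|^2 .$$

*The same inequality holds with $U$ in place of $m_B$.*

*Proof.* Consider a Haar wavelet on a square of side $s$. Pair pixels at distance $s/2$ on which it has opposite signs. This shows that the corresponding coefficient of $x^\star$ is at most $s/2$ in absolute value, and at most half the total variation inside the square.

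The coefficients at each scale thus have $\ell_1$ norm at most $3\sqrt n/2$. The coefficient of the constant basis vector is at most $\sqrt n$. If $x^\circ$ denotes the coarse part of $x^\star$, it follows that $|x^\star-x^\circ|^2\le CR\sqrt n$. The Haar coefficients of $x^\circ$ have $\ell_1$ norm at most $C\sqrt n\log n$.

For fixed $y$ and $u$, let $\delta$ be the difference between the stationary solutions with data $y+u$ and $y$. Monotonicity gives $\frac12\frac{\mathrm d}{\mathrm dt}|\delta|^2\le\langle u,\delta\rangle-|\delta|^2$. Hence $\|\delta\|^2\le\langle u,\mathbb E\delta\rangle$, and

$$\|\delta-u\|^2\le\langle u,u-\mathbb E\delta\rangle\le|u|^2 .$$

Apply this first with $(y,u)=(x^\circ+\xi,\ x^\star-x^\circ)$, which gives the bound $CR\sqrt n$. Apply it next with $(y,u)=(\xi,x^\circ)$. By (12), the coarse components of $u-\mathbb E\delta$ are at most $2\lambda$ in absolute value, which gives the bound $C\lambda\sqrt n\log n$. The triangle inequality concludes the proof. ∎

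It remains to study pure-noise data. The following stability estimate will be used twice. Let $\hat B$ be monotone. Suppose that two processes with stationary, square-integrable marginals satisfy

$$
\begin{aligned}
\mathrm dP&=(y-P-\hat B(P)+r)\,\mathrm dt+\sqrt2\,\Sigma\,\mathrm dW,\\
\mathrm dP'&=(y-P'-\hat B(P')+r')\,\mathrm dt+\sqrt2\,\mathrm dW,
\end{aligned}
$$

with adapted $r,r',\Sigma$. Itô's formula gives

$$\tfrac{\mathrm d}{\mathrm dt}\mathbb E|P-P'|^2\le-\mathbb E|P-P'|^2+\mathbb E\big(|r-r'|^2+2\|\Sigma-I\|_F^2\big).$$

Letting $t\to\infty$ yields

$$|\mathbb EP-\mathbb EP'|^2\le\sup_t\ \mathbb E\big(|r-r'|^2+2\|\Sigma-I\|_F^2\big). \tag{13}$$

**Lemma 5.** *Consider (5) on one block (8), with data $(y_0,0)\in\mathbb R\times\mathbb R^d$. In stationarity, $\mathbb Ev=0$. If $|y_0|\le\sqrt\omega$, then*

$$|\mathbb Ez|\le C(1+|y_0|)\,\omega^{-2}+n^{-1}.$$

*Proof.* The dynamics is invariant under $v\mapsto-v$, so $\mathbb Ev=0$.

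*Step 1: the radius is large.* Let $g$ be the stationary solution of $\mathrm dg=-(I+\Omega J)g\,\mathrm dt+\sqrt2\,\mathrm dW_v$, driven by the same noise as $v$. Then $g\sim\mathcal N(0,I_d)$. The remaining force on $v$ has norm at most $2\lambda$, and $\|\mathrm e^{-t(I+\Omega J)}\|_{\rm op}=\mathrm e^{-t}$. Hence $|v-g|\le2\lambda=\sqrt d/4$. The chi-square lower tail bound shows that the event $\mathcal B=\{|v|<\sqrt d/2\}$ has probability at most $\mathrm e^{-cd}$.

*Step 2: reduction to two dimensions.* Define

$$\chi(w)=\frac{d-1}{r_0}-\frac{d-1}{r_0+w}\quad\text{for }r_0+w\ge\sqrt d/2,$$

and extend $\chi$ to smaller $w$ by its tangent line. Then

$$\chi(0)=0,\qquad0\le\chi'\le4,\qquad|\chi(w)-\chi'(0)w|\le8w^2. \tag{14}$$

Put $w=F(v)-r_0$ and $p=(z,w)$. Since $\langle\nabla F(v),Jv\rangle=0$, Itô's formula shows that the drift of $w$ is

$$\Delta F-\langle v,\nabla F\rangle-(\lambda+b_2(p))|\nabla F|^2 .$$

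Outside $\mathcal B$, this equals

$$\frac{d-1}{|v|}-|v|-\lambda-b_2(p)=-w-\chi(w)-b_2(p).$$

Let $\hat B(p)=b(p)+(0,\chi(w))$, which is monotone. For a planar Brownian motion $W'$,

$$\mathrm dp=\big((y_0,0)-p-\hat B(p)+r\big)\mathrm dt+\sqrt2\,\Sigma\,\mathrm dW',$$

where $|r|\le Cd\,\mathbf 1_{\mathcal B}$, $\Sigma=\mathrm{diag}(1,|\nabla F|)$ and $\|\Sigma-I\|_F\le\mathbf 1_{\mathcal B}$.

*Step 3: the unsaturated system.* Let $\tilde p=(\tilde z,\tilde w)$ be a stationary solution, driven by $W'$, of the equation obtained by replacing $b$ with $M$ and setting $r=0$, $\Sigma=I$. This equation reads

$$\mathrm d\tilde p=\big((y_0,0)-\omega M_0\tilde p-\ell(\tilde p)\big)\mathrm dt+\sqrt2\,\mathrm dW', \tag{15}$$

with

$$M_0=\begin{pmatrix}1&1\\-1&0\end{pmatrix},\qquad\ell(z,w)=(z,\ 2w+\chi(w)).$$

Its drift is Lipschitz and strongly dissipative, so $\tilde p$ exists and has moments of all orders. Also $|\ell(p)|\le6|p|$.

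Along $\dot p=-M_0p$, the form $z^2+zw+w^2$ decays exactly as $\mathrm e^{-t}$. Hence $\|\mathrm e^{-tM_0}\|_{\rm op}\le\sqrt3\,\mathrm e^{-t/2}$. Apply variation of constants to (15). The stochastic convolution is Gaussian, with second moment at most $12/\omega$. For $l\ge2$, this gives

$$\|\tilde p\|_l\le\frac4\omega\big(|y_0|+6\|\tilde p\|_l\big)+\sqrt{12\,l/\omega}.$$

For large $n$, $\omega\ge48$. Since $|y_0|\le\sqrt\omega$, it follows that

$$\|\tilde p\|_l\le15\sqrt{l/\omega},\qquad\|M\tilde p\|_l\le30\sqrt{l\omega}. \tag{16}$$

Take $l=\lceil4\log n\rceil$. Fix $C_0$ large enough that $30\sqrt{l\omega}\le\lambda/(2\mathrm e)$. By (7), the error $r'=b(\tilde p)-M\tilde p$ satisfies $|r'|\le4|M\tilde p|\,\mathbf 1_{\{|M\tilde p|>\lambda/2\}}$. Therefore

$$\mathbb E|r'|^2\le4\lambda^2\,\mathbb E|2M\tilde p/\lambda|^l\le4\lambda^2n^{-4}.$$

Since $d$ is a positive power of $n$ up to logarithms, Step 1 and (13) give $|\mathbb Ez-\mathbb E\tilde z|\le n^{-1}$ for large $n$.

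*Step 4: the mean.* The drift in (15) has zero expectation, so

$$(1+\omega)\mathbb E\tilde z+\omega\mathbb E\tilde w=y_0,\qquad\omega\mathbb E\tilde z=2\mathbb E\tilde w+\mathbb E\chi(\tilde w).$$

The first identity gives $|\mathbb E\tilde w|\le|y_0|/\omega+2|\mathbb E\tilde z|$. The second, with (14) and (16), gives $\omega|\mathbb E\tilde z|\le6|\mathbb E\tilde w|+C/\omega$. Together they imply $|\mathbb E\tilde z|\le C(1+|y_0|)\omega^{-2}$. ∎

*Proof of Proposition 2.* Consider a block with general data $(y_0,\eta)$. Put $v_0=(I+\Omega J)^{-1}\eta$, so that $|v_0|\le|\eta|/\Omega$. Let $(z,v)$ be the stationary solution with data $(y_0,0)$. Then $(z,v+v_0)$ solves the equation with data $(y_0,\eta)$, up to a drift error of norm at most $L_0|v_0|$. By (13), replacing $\eta$ with $0$ changes the stationary mean by at most $(1+L_0)|\eta|/\Omega=|\eta|/n$.

Now let the data be $\xi$. The value $y_0$ in each block is standard Gaussian. If $|y_0|\le\sqrt\omega$, apply Lemma 5. Otherwise, (12) gives $|\mathbb Ez|\le|y_0|+\lambda$, and this case has probability at most $2\mathrm e^{-\omega/2}$. On each unassigned coordinate, the mean equals the datum divided by $1+\Omega$. Summing over all coordinates gives

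$$\mathbb E|m_B(\xi)|^2\le CN\omega^{-4}+C\le Cn(\log n)^4R^{-10}.$$

By Lemma 4, uniformly over $\mathcal X_n$,

$$\mathbb E|m_B(x^\star+\xi)-x^\star|^2\le C\Big(R\sqrt n\log n+\frac{n(\log n)^4}{R^{10}}\Big)\le C\,n^{6/11}(\log n)^{14/11}.$$

Finally, $\mathbb E(1+|y|)^2\le Cn$ on $\mathcal X_n$. For sufficiently small $\epsilon$, Lemma 3 transfers this bound to the sampler (6). ∎

## Appendix C. Proof of Proposition 3

The Jacobian $\nabla m(y)$ is the posterior covariance. By the Brascamp–Lieb inequality [19], it is at most $I$. Hence $\sigma^2(t)=\langle\psi,\nabla m(y+t\psi)\psi\rangle$ lies in $(0,1]$.

This quantity is the variance of a one-dimensional log-concave marginal, and its derivative in $t$ is the third central moment of that marginal. A centered log-concave real variable $Z$ satisfies $|\mathbb EZ^3|\le2(\mathbb EZ^2)^{3/2}$ [14]. Thus $1/\sigma(t)$ is $1$-Lipschitz.

By the mean value theorem, $\sigma^2(t)=q_m$ for some $t\in[0,a]$. Consequently,

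$$\sigma^2(0)\ge(q_m^{-1/2}+a)^{-2}\ge\frac{q_m}{4a^2}\ge\frac{q_m^4}{44a^2}.$$

Lemma 2 with $j=2$ concludes the proof. ∎

## Appendix D. Proof of Proposition 4

### A. Lower bound

Put $\mathcal E=n\mathcal R_{\rm smp}$. Let $\mathcal E_z$ be the same worst-case total error for the stationary variable $z$.

*Step 1: reduction to $z$.* One may assume $\mathcal E\le n/2$. Since $\mathcal E\ge\operatorname{tr}Q^{-1}\ge n\rho^2/(1+\rho^2)$, it follows that $\rho^2\le2\mathcal E/n\le1$. The identity

$$z-x^\star=(I+\rho^2A^\top A)(\mu(z)-x^\star)-\rho^2A^\top\xi$$

then gives $\sqrt{\mathcal E_z}\le2\sqrt{\mathcal E}+\rho\sqrt n\le4\sqrt{\mathcal E}$. It suffices to prove $\mathcal E_z\ge cn^{3/5}$.

Use the squares of Appendix A, with $R$ within a factor $2$ of $n^{1/10}$. If $\mathcal E_z>kR^2/144$, the proof is complete. Assume the contrary. The fresh noise in (3) gives $2\gamma n\le\mathcal E_z$, and hence $\gamma\le1/(9R^2)$. Choose an integer $K$ such that

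$$\theta:=K\gamma\in\big[1/(9R^2),\ 2/(9R^2)\big].$$

Partition the $N$ squares into $k$ groups of size $g=N/k$. Select one square uniformly and independently in each group. Let $I_i$ indicate that square $i$ is selected, and set $u=R\sum_iI_i\psi_i$. Then $u\in\mathcal X_n$ and $|u|^2=kR^2$.

*Step 2: a short forcing moves the chain.* Let $Z_t$ and $Z_t'$ be the stationary solutions of (3) with data $\xi$ and $Au+\xi$, driven by the same noise. Their difference $\delta_t=Z_t'-Z_t$ satisfies

$$\|\delta_t-u\|\le2\sqrt{\mathcal E_z}\le|u|/6 .$$

Let $Y_t$ start from $Z_0$ and follow the recursion of $Z_t$, with $3\gamma u$ added at each step. Put $e_t=Y_t-Z_t$. Then $|e_t|\le3\theta|u|\le|u|/6$ for $t\le K$.

Let $f=3u-Hu$. Since $0\preceq H\preceq I$, one has $|f|\le3|u|$ and $\langle f,u\rangle\ge2|u|^2$. The difference $D_t=Z_t'-Y_t=\delta_t-e_t$ satisfies $|D_{t+1}+\gamma f|\le|D_t|$. Therefore, for $t<K$,

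$$\mathbb E|D_{t+1}|^2\le\mathbb E|D_t|^2-2\gamma\,\mathbb E\langle f,D_{t+1}\rangle\le\mathbb E|D_t|^2-2\gamma|u|^2 .$$

Sum over $t$, and use $D_0=\delta_0$ and $\|\delta_K\|=\|\delta_0\|$. This gives $\mathbb E\langle\delta_K,e_K\rangle\ge\theta|u|^2$. Hence

$$\mathbb E\langle u,Y_K-Z_K\rangle\ge\theta|u|^2-\frac{|u|}{6}\cdot3\theta|u|=\frac{\theta kR^2}{2}. \tag{17}$$

*Step 3: the forcing is hard to locate.* Define the shifted noises $\tilde\varepsilon^{(t)}=\varepsilon^{(t)}+3\sqrt{\gamma/2}\,u$. Let $\mathcal G$ be generated by $\xi$, $Z_0$, and the vectors $\zeta^{(t)},\tilde\varepsilon^{(t)}$ for $0\le t<K$. Then $Y_K$ is $\mathcal G$-measurable.

Put $S_i=K^{-1/2}\sum_{t=0}^{K-1}\langle\psi_i,\tilde\varepsilon^{(t)}\rangle$ and $s=3R\sqrt{\theta/2}\le1$. Given $u$, the $S_i$ are independent with laws $\mathcal N(sI_i,1)$. Bayes' rule and the arithmetic–geometric mean inequality give

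$$\pi_i:=\mathbb P(I_i=1\mid\mathcal G)=\frac{\mathrm e^{sS_i}}{\sum_j\mathrm e^{sS_j}}\le\frac1g\,\mathrm e^{s(S_i-\bar S)},$$

where the sum and the average $\bar S$ are taken over the group of $i$. Given $I_i=1$, the variable $S_i-\bar S$ has law $\mathcal N(s(1-1/g),\,1-1/g)$. Therefore

$$\mathbb E\pi_i^2=\mathbb E[I_i\pi_i]\le\mathrm e^{3/2}g^{-2},\qquad\big\|\mathbb E[u\mid\mathcal G]\big\|\le3Rk/\sqrt N .$$

Also, $Z_K$ is independent of $u$, and $|\mathbb Eu|=Rk/\sqrt N$. Since $\|Z_K\|\le\sqrt{\mathcal E_z}$ and $\|Y_K\|\le\sqrt{\mathcal E_z}+3\theta R\sqrt k$, inequality (17) yields

$$\frac{\theta kR^2}{2}\le\frac{Rk}{\sqrt N}\Big(4\sqrt{\mathcal E_z}+9\theta R\sqrt k\Big).$$

Because $k/N\to0$, this implies $\mathcal E_z\ge c\,\theta^2R^2N\ge cnR^{-4}\ge cn^{3/5}$. ∎

### B. Upper bound

Take $A=I$ and $R$ within a factor $2$ of $n^{1/10}$. In the Haar basis, let $B$ act as $z\mapsto R\tanh(Rz)$ on each coarse coordinate, and as $z\mapsto nz$ on each fine coordinate. This map is smooth, monotone and Lipschitz, and its Jacobian is symmetric.

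With datum $y_0$, a coarse coordinate has stationary density proportional to $\mathrm e^{y_0z-z^2/2}/\cosh(Rz)$. If $|y_0|\le R/2$, its normalizing integral is at least $c/R$. Its second moment is then at most

$$CR\int z^2\mathrm e^{-R|z|/2}\,\mathrm dz\le CR^{-2}.$$

For every $y_0$, its mean is within $R$ of $y_0$ by (12), and its variance is at most $1$ by [19]. A standard Gaussian $y_0$ exceeds $R/2$ in absolute value with probability at most $2\mathrm e^{-R^2/8}$. The fine coordinates contribute at most $2$ in total. Hence $\mathbb E|U(\xi)|^2\le CnR^{-4}$.

Lemma 4 with $\lambda=R$ bounds the worst-case total error of $U$ by $Cn^{3/5}\log n$. Lemma 3 transfers this bound to the sampler (6). ∎
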